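# Anonymity of a Mix under a Large Delay Constraint: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mix that merges $K\ge2$ independent Bernoulli flows, with fixed rates in $(0,1)$, onto one link of capacity $K$. Every packet must leave within $T$ slots. For an eavesdropper who decides causally, we prove that the maximum anonymity falls short of the source entropy by $(C+o(1))/T^2$ as $T\to\infty$. We characterize $C$ for all $K$ and all such rates, and construct strategies that approach it. For two flows, the constant and the strategies are explicit. For an eavesdropper who may use the entire timing record, we prove that the loss is asymptotically at most four times as large. The two eavesdroppers cause the same leading-order loss if and only if there are exactly two flows and their rates are equal.

## I. Introduction

Encryption hides the contents of a packet, but it does not hide the times at which the packet enters and leaves a router. An eavesdropper who records these times can follow a flow through the network. Chaum's Mix [1] counters this attack by holding packets from several sources and forwarding them in random order. The protection it gives is commonly measured by the entropy of the sources given the eavesdropper's observations [2]. This protection costs latency, which raises a basic question: how much anonymity is lost when every packet must leave within $T$ slots?

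Venkitasubramaniam and Anantharam [3] gave upper and lower bounds for Poisson sources, and their bounds agree to first order in light traffic. Ghaderi and Srikant [4] introduced the slotted model with finite link capacities that we use. Assuming a causal eavesdropper, they reduced the problem to a Markov decision process, which has $4^T$ states for two flows. Their main result solves it for $T=1$, and larger delays are left to numerical computation. Later studies of delay include routing through networks of Mixes in light traffic [5] and queueing models of batch Mixes [6].

The closest asymptotic result that we know concerns a constraint on memory. For two Poisson sources of equal rate and a buffer of $b$ packets, Venkitasubramaniam and Mishra [7] showed that the maximum anonymity is $\log(2\cos\frac{\pi}{b+3})$. For general rates they bounded the loss from below by order $b^{-2}$, and they attained this order for dyadic arrival probabilities. A deadline constrains the Mix differently. It imposes a separate random limit on each flow, and it leaves the total backlog free to vary. The Mix can exploit this freedom, but its transmission times then carry information about the packets it has already sent.

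In this paper, we solve the problem of [4] asymptotically in $T$, for any fixed number of flows and any fixed rates in $(0,1)$. For two flows, the maximum anonymity against a causal eavesdropper, in nats per packet, is

$$
H(p)-\frac{\pi^2}{2\lambda_1\lambda_2T^2}\left(1-\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\right)^2+o(T^{-2}),
$$

where $p_i=\lambda_i/(\lambda_1+\lambda_2)$. We then remove the causality assumption on the eavesdropper and determine exactly when this changes the leading term of the loss.

The proofs draw on known ideas from stochastic control. Our constant is an ergodic constant for a control problem with state constraints, of the kind studied by Lasry and Lions [8]. The connection between such problems and Dirichlet eigenvalues is classical (see, e.g., [9]). The feedback in our two-flow strategy is closely related to the rule of Lifshits and Setterqvist [10] for pursuing a Brownian path.

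Section II describes the model and treats the causal eavesdropper. Section III treats the non-causal eavesdropper, and Section IV concludes. One analytic lemma is proved in the Appendix.

## II. Multiple Input-Single Output Mix

The Mix has $K\ge2$ input links of capacity one packet per slot, and one output link of capacity $K$. We call the source of a packet its *color*. The arrivals in slot $k$ form a vector $I_k\in\{0,1\}^K$. All entries $I_{k,i}$ are independent, with $\mathbb EI_{k,i}=\lambda_i\in(0,1)$. Put $\lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\lambda$. For any process $X$, write $X^{(N)}=(X_1,\dots,X_N)$.

The Mix starts empty, and it neither drops nor creates packets. After the arrivals of slot $k$, it sends a word $O_k$ of $G_k\le K$ colors. A *strategy* specifies the law of $O_k$ given $(I^{(k)},O^{(k-1)})$. Since only colors matter, each flow may be served in order of arrival.

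Let $d_{k,i}$ be the number of letters $i$ in $O_k$, and let $q_k=q_{k-1}+I_k-d_k$ be the backlog. A packet that arrives in slot $k$ is *due* in slot $k+T$ and must leave by then. Equivalently,

$$
0\le q_{k,i}\le W_{k,i}:=\sum_{j=k-T+1}^{k}I_{j,i},\tag{1}
$$

where $I_j=0$ for $j\le0$. The eavesdropper, Eve, observes $I$ and $G$.

**Definition 1.** The causal and non-causal anonymities of a strategy $\psi$ are

$$
A^\psi_{\rm c}=\limsup_{N\to\infty}\frac1{\lambda N}\sum_{k=1}^NH\big(O_k\mid I^{(k)},G_k,O^{(k-1)}\big),
$$

$$
A^\psi_{\rm nc}=\limsup_{N\to\infty}\frac1{\lambda N}H\big(O^{(N)}\mid I^{(N)},G^{(N)}\big).
$$

Their suprema over all strategies satisfying (1) are denoted by $A_{\rm c}(T)$ and $A_{\rm nc}(T)$.

**Remark 1.** In [4], anonymity is defined by the second expression, and the assumption that Eve decides online is used to replace it by the first. The quantity optimized there is thus $A_{\rm c}(T)$. The two expressions can differ. For example, when a red and a blue packet reach an empty Mix, the optimal strategy of [4] for $T=1$ sends one of them at random. If only a blue packet arrives next, the size of the next transmission reveals that choice.

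All logarithms are natural. The constants $c,C>0$, and those implied by $O(\cdot)$, may depend on the rates and on any fixed function or parameter. They never depend on $T$, $N$, or the strategy.

### A. Structure of the Problem

We first write the loss of anonymity as a divergence. For a word $o$, let $p(o)$ be the product of the $p_i$ over its letters. Let $D_k$ be the Kullback–Leibler divergence of the law of $O_k$, given $(I^{(k)},G_k,O^{(k-1)})$, from $p^{\otimes G_k}$. Set

$$
\bar D^{\rm c}_N=\frac1N\sum_{k=1}^N\mathbb ED_k,\qquad
\bar D^{\rm nc}_N=\frac1N\,\mathbb E\log\frac{\mathbb P(O^{(N)}\mid I^{(N)},G^{(N)})}{p(O^{(N)})}.
$$

By (1), $-\mathbb E\log p(O^{(N)})=\lambda NH(p)+O(T)$. Hence

$$
\lambda\big(H(p)-A^\psi_*\big)=\liminf_{N\to\infty}\bar D^*_N,\qquad *\in\{{\rm c},{\rm nc}\}.\tag{2}
$$

Since conditioning reduces entropy, $\bar D^{\rm c}_N\le\bar D^{\rm nc}_N$.

Next, we rescale the backlog and remove its common component:

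$$
y_{k,i}=\frac{q_{k,i}}{\lambda_iT},\qquad x_k=y_k-(p\cdot y_k)\mathbf 1.
$$

The vector $x_k$ lies in the hyperplane $\mathcal X=\{x\in\mathbb R^K:p\cdot x=0\}$. The scalar $p\cdot y_k$ is the total backlog divided by $\lambda T$, so Eve knows it. Constraint (1) confines $y_k$ approximately to the unit cube. The interiors of the projection of this cube and of its central slice are

$$
\mathcal Z=\{x\in\mathcal X:\max_ix_i-\min_ix_i<1\},\qquad
\mathcal Z_0=\{x\in\mathcal X:\max_i|x_i|<\tfrac12\}.
$$

We extend functions on $\mathcal X$ to $\mathbb R^K$ by making them constant along $\mathbf 1$. Thus $\phi(y_k)=\phi(x_k)$ and $\sum_i\partial_i\phi=0$. Define

$$
\mathcal L\phi=\sum_i\frac{2-\lambda_i}{2\lambda_i}\partial_i^2\phi,\qquad
\langle a,b\rangle=\sum_i\frac{a_ib_i}{\lambda_i},\qquad
F(\phi)=\mathcal L\phi-\tfrac12\|\nabla\phi\|^2,
$$

where $\|a\|^2=\langle a,a\rangle$. Throughout, $\Omega\subset\mathcal X$ denotes a bounded open convex polytope containing $0$. Put

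$$
\kappa(\Omega)=\sup_{\phi\in C_c^\infty(\mathcal X)}\ \min_{x\in\overline\Omega}F(\phi)(x),\qquad \kappa=\kappa(\mathcal Z).\tag{3}
$$

Any function that is smooth near $\overline\Omega$ can be used in (3) after a cutoff. The quantity $\kappa(\Omega)$ does not increase when $\Omega$ grows, and rescaling gives $\kappa(r\Omega)=\kappa(\Omega)/r^2$.

If $\Phi$ is smooth in $\Omega$ and tends to $+\infty$ at the boundary, then

$$
0\le\kappa(\Omega)\le\sup_\Omega F(\Phi).\tag{4}
$$

Indeed, $\Phi-\phi$ has an interior minimum, and $F(\phi)\le F(\Phi)$ at that point.

**Definition 2.** Let $\rho(x)$ be the distance from $x$ to $\partial\Omega$. A function $\Phi\in C^\infty(\Omega)$ is a *barrier* if, for some $c,C>0$,

$$
\Phi\ge c\rho^{-1}-C,\qquad F(\Phi)\le C-c\rho^{-4},\qquad |\nabla^j\Phi|\le C\rho^{-j-1}\quad(j=1,2,3).
$$

**Lemma 1.** For every $\epsilon>0$ there exist

1. a barrier $\Phi$ on $\Omega$ with $F(\Phi)\le\kappa(\Omega)+\epsilon$;
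2. a function $\phi_\epsilon\in C_c^\infty(\mathcal X)$ with $F(\phi_\epsilon)\ge\kappa(\Omega)-\epsilon$ on $\overline\Omega$, such that on each compact subset of $\Omega$ the gradients $\nabla\phi_\epsilon$ are bounded uniformly in $\epsilon$.

The proof is in the Appendix. Together with (4), the first part shows that $\kappa(\Omega)$ is finite.

To each function $\phi$ we associate the color distribution

$$
p^\phi_i(y)=p_i\left(1+\frac{\partial_i\phi(y)}{\lambda_iT}\right)=p_i+\frac{\partial_i\phi(y)}{\lambda T}.\tag{5}
$$

Its entries sum to one, and they are positive when $|\nabla\phi|/T$ is small.

Finally, we record an expansion for one slot. Let $\xi_{k,i}=I_{k,i}-\lambda_i$ and $m_k=d_k-G_kp$. Up to a multiple of $\mathbf 1$, the vector $y_k-y_{k-1}$ has entries $v_i/T$, where $v_i=(\xi_{k,i}-m_{k,i})/\lambda_i$. For a smooth function $u$ on $\mathcal X$,

$$
u(y_k)-u(y_{k-1})=\frac1T\sum_iv_i\partial_iu+\frac1{2T^2}\sum_{i,j}v_iv_j\partial_{ij}u+O\big(T^{-3}\sup|\nabla^3u|\big).\tag{6}
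$$

Here the derivatives are evaluated at $y_{k-1}$, and the supremum is taken along the step.

Call $(I^{(k-1)},O^{(k-1)})$ the *past*, and let $g$ be the conditional mean of $G_k$ given the past. Suppose that, given the past and $(I_k,G_k)$, the letters of $O_k$ were independent with law $p$. Then $m_k$ would have mean zero and covariance $G_k(\operatorname{diag}p-pp^{\mathsf T})$. Since $\sum_{i,j}\partial_{ij}u=0$, the second term of (6) would have conditional mean

$$
\frac1{T^2}\sum_i\frac{1-\lambda_i+g/\lambda}{2\lambda_i}\,\partial_i^2u\tag{7}
$$

given the past. For $g=\lambda$, this equals $T^{-2}\mathcal Lu$.

### B. An Estimate for All Mix Strategies

Let $\hat x_k$ be the point of $\overline{\mathcal Z}$ nearest to $x_k$.

**Lemma 2.** Fix $\phi\in C_c^\infty(\mathcal X)$, and define

$$
\Lambda_k=\sum_id_{k,i}\log\frac{p_i^\phi(y_{k-1})}{p_i}.
$$

For all large $T$, every strategy, and every $N$ with $\bar D^{\rm c}_N\le(\kappa+1)/T^2$,

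$$
T^2\bar D^{\rm c}_N\ \ge\ \frac{T^2}N\sum_{k=1}^N\mathbb E\Lambda_k
=\frac1N\sum_{k=1}^N\mathbb E\,F(\phi)(\hat x_{k-1})+O\big(T^{-1/2}+T^2/N\big).\tag{8}
$$

*Proof.* The difference $\mathbb ED_k-\mathbb E\Lambda_k$ is the mean divergence of the conditional law of $O_k$ from $p^\phi(y_{k-1})^{\otimes G_k}$. It is nonnegative, which gives the inequality.

To prove the equality, expand the logarithm and use $\sum_i\partial_i\phi=0$:

$$
\Lambda_k=\frac1T\sum_i\frac{m_{k,i}\,\partial_i\phi}{\lambda_i}-\frac1{2T^2}\sum_i\frac{d_{k,i}(\partial_i\phi)^2}{\lambda_i^2}+O(T^{-3}).
$$

Add (6) with $u=\phi$. At order $1/T$, the terms in $m_k$ cancel and the terms in $\xi_k$ have mean zero. At order $1/T^2$, Pinsker's inequality lets us replace the conditional law of $O_k$ by $p^{\otimes G_k}$, with error $O(T^{-2}\sqrt{D_k})$. By (7),

$$
T^2\,\mathbb E\big[\Lambda_k+\phi(y_k)-\phi(y_{k-1})\big]
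=\mathbb E\Big[F(\phi)(y_{k-1})+\frac{G_k-\lambda}{\lambda}\,h(y_{k-1})\Big]+O\Big(\mathbb E\sqrt{D_k}+\frac1T\Big),\tag{9}
$$

where $h=\sum_i\big(\partial_i^2\phi-(\partial_i\phi)^2\big)/(2\lambda_i)$.

The term containing $h$ reflects the freedom of the Mix to choose its transmission times. We show that it averages out. Let $n_k=\sum_iq_{k,i}\le KT$. Then

$$
G_k-\lambda=\sum_i\xi_{k,i}-(n_k-n_{k-1}),
$$

and $\xi_k$ has mean zero and is independent of the past. Summation by parts gives

$$
\sum_{k=1}^N\mathbb E\big[(G_k-\lambda)h(y_{k-1})\big]=\sum_{k=1}^N\mathbb E\big[n_k\big(h(y_k)-h(y_{k-1})\big)\big]+O(T).
$$

Replacing $n_k$ by $n_{k-1}$ changes each summand on the right by $O(1/T)$. By (6) and Pinsker's inequality,

$$
\big|\mathbb E[h(y_k)-h(y_{k-1})\mid\text{past}]\big|\le CT^{-1}\,\mathbb E[\sqrt{D_k}\mid\text{past}]+CT^{-2}.
$$

Each summand is therefore $O(\mathbb E\sqrt{D_k}+1/T)$. By Jensen's inequality and the hypothesis, the average of $\mathbb E\sqrt{D_k}$ over $k\le N$ is $O(1/T)$.

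It remains to pass from $x_k$ to $\hat x_k$. By (1),

$$
\mathbb E|x_k-\hat x_k|\le C\sum_i\mathbb E\Big(\frac{W_{k,i}}{\lambda_iT}-1\Big)^+=O(T^{-1/2}),
$$

and $F(\phi)$ is Lipschitz. Averaging (9) over $k$ and telescoping the increments of $\phi$ gives (8). ∎

### C. The Mix Strategy

Fix $\epsilon\in(0,1/8)$ and put $\eta=T^{-1/3}$. We use one of two rules for the number of transmissions, each with its own polytope.

- *Rule A.* Take $\Omega=(1-4\epsilon)\mathcal Z$. Draw $G_k$ from the binomial law with $K$ trials and mean $\lambda+\eta$ if $\max_iy_{k-1,i}+\min_iy_{k-1,i}>1$, and with mean $\lambda-\eta$ otherwise.
- *Rule B.* Take $\Omega=(1-4\epsilon)\mathcal Z_0$ and $G_k=\sum_iI_{k,i}$. This keeps the total backlog constant, as in a memory-limited Mix [7].

Fix a barrier $\Phi$ on $\Omega$, and let $q_i^\circ=\lfloor\lambda_iT/2\rfloor$. The Mix has two modes.

- *Safe mode.* For each $i$, send the oldest packet of color $i$ if it is due or if $q_{k-1,i}+I_{k,i}>q_i^\circ$.
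- *Mixing mode.* Choose $G_k$ by the selected rule, and send $G_k$ independent colors with law $p^\Phi(y_{k-1})$.

Time is divided into frames. A frame begins with $L_0=\lceil2/(1-\max_i\lambda_i)\rceil\,T$ slots in safe mode, followed by $L=T^4$ slots in mixing mode. The Mix *aborts*, and stays in safe mode for the rest of the frame, if the backlog after the first $L_0$ slots differs from $q^\circ$. It also aborts at the start of any mixing slot $k$ in which one of the following conditions fails:

- (i) $x_{k-1}\in\Omega$ and $\rho(x_{k-1})\ge T^{-1/4}$;
- (ii) $y_{k-1}\in[\epsilon,1-\epsilon]^K$;
- (iii) no packet in the Mix is due in slot $k$.

This strategy is feasible for large $T$. The safe mode meets every deadline, because at most one packet of each color is due in a slot. In mixing mode, (i) gives $p^\Phi=p+O(T^{-1/2})$, (ii) provides at least $K$ packets of each color, and (iii) ensures that no deadline is missed.

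**Lemma 3.** Let $M=\sup_\Omega F(\Phi)$. Under either rule,

$$
\limsup_{N\to\infty}\bar D^{\rm c}_N\le\frac{M+o(1)}{T^2}\qquad(T\to\infty).
$$

Under Rule B, the same bound holds for $\bar D^{\rm nc}_N$.

*Proof.* Consider an auxiliary process that starts from $q^\circ$ at time $0$, runs in mixing mode, and ignores (iii). Let $\tau$ be the first time at which its state violates (i) or (ii). Put $U=e^{\Phi/2}$.

*Step 1: drift estimates.* Let $k\le\tau$ and $\rho=\rho(x_{k-1})\ge T^{-1/4}$. Along one step, $\rho$ and $U$ change by factors $1+o(1)$. Given the past, the mean of $G_k$ is $g=\lambda+O(\eta)$, and the mean of $m_k$ is $g\nabla\Phi/(\lambda T)$. For $u=\Phi$ or $u=U$, (6) and (7) show that the conditional mean increment of $u$ is

$$
T^{-2}\big(\mathcal Lu-\langle\nabla\Phi,\nabla u\rangle+e_u\big),
$$

where

$$
|e_u|\le C\eta\big(|\nabla^2u|+|\nabla\Phi||\nabla u|\big)+CT^{-1}\big(|\nabla^2u||\nabla\Phi|+\sup|\nabla^3u|\big).
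$$

We have $|\nabla^jU|\le CU\rho^{-2j}$ for $j\le3$, and $T^{-1}\rho^{-2}\le\eta$. Hence $e_\Phi=O(\eta\rho^{-4})$ and $e_U=O(U\eta\rho^{-4})$. Expanding the divergence in the same way gives

$$
\mathbb E[D_k\mid\text{past}]=g\,D(p^\Phi\|p)=T^{-2}\big(\tfrac12\|\nabla\Phi\|^2+O(\eta\rho^{-4})\big).
$$

Adding this to the increment of $\Phi$, we obtain

$$
\mathbb E\big[D_k+\Phi(y_k)-\Phi(y_{k-1})\mid\text{past}\big]\le\frac{F(\Phi)+C\eta\rho^{-4}}{T^2}\le\frac{M+C'\eta}{T^2}.\tag{10}
$$

The last inequality uses $c\rho^{-4}\le C-F(\Phi)$.

Since $2-\lambda_i\le2$, we also have $\mathcal LU-\langle\nabla\Phi,\nabla U\rangle\le\frac12UF(\Phi)$. For large $T$, the quantity $F(\Phi)+C\eta\rho^{-4}$ is negative outside a fixed compact subset of $\Omega$, and $U$ is bounded on that subset. Thus

$$
\mathbb E[U(y_k)-U(y_{k-1})\mid\text{past}]\le C/T^2.\tag{11}
$$

*Step 2: the auxiliary process rarely stops.* By (11), $\mathbb EU(y_{\tau\wedge L})\le CT^2$. The state at time $\tau$ is still in $\Omega$, and if it violates (i) then $U\ge e^{cT^{1/4}}$ there. By Markov's inequality, such a violation occurs by time $L$ with probability at most $CT^2e^{-cT^{1/4}}$.

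Under Rule B, $p\cdot y_k=\frac12+O(1/T)$ at all times. Then $x_k\in\Omega$ implies $y_k\in[\epsilon,1-\epsilon]^K$, so (ii) cannot fail.

Under Rule A, suppose that $k\le\tau$ and $y_{k-1,i}>1-2\epsilon$. Since $x_{k-1}\in\Omega$, every coordinate of $y_{k-1}$ exceeds $2\epsilon$, and so $g=\lambda+\eta$. The mean increment of $q_{k,i}$ is then

$$
\lambda_i-(\lambda+\eta)\big(p_i+O(T^{-1/2})\big)\le-\eta p_i/2 .
$$

The increments are bounded by $K$. Hence, for small $c$, the process $e^{c\eta q_{k,i}}$ is a supermartingale during each excursion of $y_{k,i}$ above $1-2\epsilon$. Such an excursion passes $1-\epsilon$ with probability at most $e^{-c'\eta T}$. The symmetric argument applies to excursions below $2\epsilon$. There are at most $2KL$ excursions by time $L$. Under either rule, we conclude that $\mathbb P(\tau\le L)\le e^{-cT^{1/4}}$ for large $T$.

*Step 3: the actual Mix rarely aborts.* Consider any frame after the first. By Hoeffding's inequality, with probability at least $1-e^{-cT}$,

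$$
|W_{k,i}-\lambda_iT|\le\tfrac12\epsilon\lambda_i(1-\lambda_i)T
$$

for all $i$ and all slots $k$ in the frame or immediately before it. Assume that this event occurs.

If a packet of color $i$ in the Mix is due in slot $k$, then $q_{k-1,i}=W_{k-1,i}\ge(1-\epsilon/2)\lambda_iT$. Therefore (ii) implies (iii), and the deadline clause of the safe mode is redundant.

In safe mode, a backlog above $q_i^\circ$ now falls by one in each slot without an arrival of color $i$. A backlog below $q_i^\circ$ rises by one with each such arrival. In all other cases it is unchanged. The first $L_0$ slots contain at least $T$ slots without an arrival of color $i$, and at least $q_i^\circ$ slots with one. So the backlog equals $q^\circ$ after these slots.

Couple the mixing phase to the auxiliary process through the same arrivals and random choices. By Step 2, the frame is aborted with probability at most $e^{-cT^{1/4}}$.

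*Step 4: the loss.* We always have $0\le D_k\le K\log(1/\min_ip_i)$. Sum (10) up to $\tau\wedge L$, using that $\Phi$ is bounded below and that $M\ge0$. The expected sum of $D_k$ over a frame is then at most

$$
L(M+C'\eta)T^{-2}+C+CL_0+CLe^{-cT^{1/4}}.
$$

Dividing by $L_0+L$ proves the first claim.

For the second claim, causality of the Mix gives $H(O^{(N)}\mid I^{(N)})=\sum_kH(O_k\mid I^{(k)},O^{(k-1)})$. This is at least the sum in the definition of $A^\psi_{\rm c}$. Since $G$ is a function of $O$,

$$
N\big(\bar D^{\rm nc}_N-\bar D^{\rm c}_N\big)\le H(G^{(N)}\mid I^{(N)})\le\sum_{k=1}^NH(G_k\mid I_k).
$$

The first $L_0$ slots of a frame contribute $O(T)$ to this sum. In each remaining slot of a frame after the first, Rule B gives $G_k=\sum_iI_{k,i}$ except with probability at most $e^{-cT^{1/4}}$. The long-run average of $H(G_k\mid I_k)$ is therefore $O(T^{-3})$. ∎

### D. The Maximum Anonymity for Large $T$

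We can now state the main result.

**Proposition 1.** Fix $K\ge2$ and $\lambda_1,\dots,\lambda_K\in(0,1)$, and let $\kappa$ be given by (3). As $T\to\infty$,

$$
A_{\rm c}(T)=H(p)-\frac{\kappa}{\lambda T^2}+o(T^{-2}).
$$

The constant has the following properties.

(a) If $K=2$ and $s=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$, then $\kappa=\pi^2(1-s)^2/(2s)$.

(b) If all rates equal $\lambda_0$, then $\kappa=(2-\lambda_0)^2\mu_K/(2\lambda_0)$, where $\mu_K$ is the first Dirichlet eigenvalue of the Euclidean Laplacian on $\{x:\sum_ix_i=0,\ \max_ix_i-\min_ix_i<1\}$.

(c) In all cases,

$$
\frac{\pi^2}{12}\sum_i\frac1{\lambda_i}\le\kappa\le2\pi^2\sum_i\frac1{\lambda_i}.
$$

*Proof of Proposition 1.* Fix $\phi\in C_c^\infty(\mathcal X)$. By (2) and Lemma 2, every strategy satisfies

$$
\lambda T^2\big(H(p)-A^\psi_{\rm c}\big)\ge\min\Big\{\kappa+1,\ \min_{\overline{\mathcal Z}}F(\phi)-O(T^{-1/2})\Big\}.
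$$

Letting $T\to\infty$ and optimizing over $\phi$ shows that the lower limit of $\lambda T^2(H(p)-A_{\rm c}(T))$ is at least $\kappa$.

Conversely, Lemma 1 gives a barrier on $(1-4\epsilon)\mathcal Z$ with $M\le\kappa/(1-4\epsilon)^2+\epsilon$. Apply Lemma 3 with Rule A and let $\epsilon\to0$. The upper limit is then at most $\kappa$.

For (a) and (b), let $\mathcal A=\sum_i\lambda_i^{-1}\partial_i^2$. On functions of $x\in\mathcal X$ we have $\mathcal L=\frac\gamma2\mathcal A$, with $\gamma=2(1-s)$ in (a) and $\gamma=2-\lambda_0$ in (b). If $f>0$ and $-\mathcal Af=\mu f$, then

$$
F(-\gamma\log f)=\gamma^2\mu/2.
$$

Let $f$ be the first Dirichlet eigenfunction of $-\mathcal A$ on $\mathcal Z$, with eigenvalue $\mu$. It vanishes continuously at the boundary because $\mathcal Z$ is convex, so (4) gives $\kappa\le\gamma^2\mu/2$. Using $-\gamma\log f(x/r)$ in (3) and letting $r\downarrow1$ gives the reverse inequality.

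In (a), $\mathcal A=s^{-1}d^2/dz^2$ with $z=x_1-x_2\in(-1,1)$, so $\mu=\pi^2/(4s)$. In (b), $\mu=\mu_K/\lambda_0$.

For the upper bound in (c), let $\Psi(y)=-\sum_i(2-\lambda_i)\log\sin\pi y_i$ on $(0,1)^K$. For any $\phi$ in (3), the function $\Psi-\phi$ has a minimum inside the cube, and this point projects into $\mathcal Z$. At that point,

$$
F(\phi)\le F(\Psi)=\sum_i\frac{\pi^2(2-\lambda_i)^2}{2\lambda_i}\le2\pi^2\sum_i\frac1{\lambda_i}.
$$

For the lower bound, split the flows into disjoint pairs, omitting a fastest flow if $K$ is odd. For each pair $\{i,j\}$, take the test function of $y_i-y_j$ used in (a), and add these functions. They depend on disjoint variables, so their values of $F$ add. Since $s<1/2$ for every pair, a pair contributes at least $\frac{\pi^2}8(\lambda_i^{-1}+\lambda_j^{-1})$ as $r\downarrow1$. The paired flows account for at least two thirds of $\sum_i\lambda_i^{-1}$. ∎

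**Remark 2.** For the double input-single output Mix, the strategy is explicit. Put $z=y_1-y_2$, $\gamma=2(1-s)$, and $\omega=\pi/(2-8\epsilon)$. For $\delta\in(0,1)$, let

$$
\Phi=-\gamma\log\cos\omega z+\delta\sec\omega z .
$$

Direct differentiation gives

$$
F(\Phi)=\frac{\omega^2}{2s}\Big(\gamma^2+\gamma\delta\sec\omega z-\delta^2\sec^2\omega z\,\tan^2\omega z\Big)\le\frac{\kappa}{(1-4\epsilon)^2}+C\delta^{2/3},
$$

with $C$ independent of $\epsilon$ and $\delta$. This formula also shows that $\Phi$ is a barrier on $(1-4\epsilon)\mathcal Z$. In mixing mode, each outgoing packet has color 1 with probability

$$
p_1+\frac{\omega}{\lambda T}\,(\gamma+\delta\sec\omega z)\tan\omega z .
$$

This probability depends only on the two queue lengths. With Rule A, the strategy approaches the optimal constant as $\epsilon,\delta\to0$.

## III. Mix against a Non-Causal Eavesdropper

Under Rule A, the transmission times depend on the colors held in the Mix. They can therefore inform an eavesdropper who is allowed to revise her earlier decisions. Rule B avoids this leakage, but it uses only a slice of the cube. The next result shows that, with one exception, every strategy must pay an additional price of order $T^{-2}$.

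**Proposition 2.** Fix $K\ge2$ and $\lambda_1,\dots,\lambda_K\in(0,1)$. Let $\Delta(T)=\lambda T^2\big(H(p)-A_{\rm nc}(T)\big)$. Then

$$
\kappa\le\liminf_{T\to\infty}\Delta(T)\le\limsup_{T\to\infty}\Delta(T)\le4\big(1-\min_ip_i\big)^2\kappa .
$$

If $K=2$ and $\lambda_1=\lambda_2$, then $\Delta(T)\to\kappa$. In every other case, $\liminf_{T\to\infty}\Delta(T)>\kappa$.

*Proof of Proposition 2.* The lower bound follows from Proposition 1, since $A_{\rm nc}(T)\le A_{\rm c}(T)$. Lemmas 1 and 3, with Rule B, give $\limsup\Delta(T)\le\kappa(\mathcal Z_0)$. For $x\in\mathcal Z$,

$$
|x_i|=\Big|\sum_{j\ne i}p_j(x_i-x_j)\Big|<1-p_i .
$$

Thus $\mathcal Z\subset2(1-\min_ip_i)\mathcal Z_0$, and the upper bound follows by monotonicity and scaling. For two flows of equal rate, the bounds coincide.

In every other case, we can fix a color $i$ with $p_i<1/2$. Consider a strategy and a horizon $N$ with $\bar D^{\rm nc}_N\le(\kappa+1)/T^2$, so that Lemma 2 applies. Below, $T$ is large, and $N$ is large depending on $T$.

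*Step 1: the state is usually away from the boundary.* Let $\ell_1,\dots,\ell_J$ be the affine functions $1-(x_a-x_b)$, $a\ne b$, whose positivity defines $\mathcal Z$. For $\sigma\in(0,1)$, let $\phi=-\frac1{2J}\sum_j\log(\ell_j+\sigma)$ near $\overline{\mathcal Z}$. The Cauchy–Schwarz inequality and $2-\lambda_a\ge1$ give

$$
F(\phi)\ge\frac1{8J}\sum_j\frac{\|\nabla\ell_j\|^2}{(\ell_j+\sigma)^2}\qquad\text{on }\overline{\mathcal Z}.
$$

The right side is nonnegative. On $\overline{\mathcal Z}\setminus(1-\sigma)\mathcal Z$ it is at least $c_1/\sigma^2$, where $c_1>0$ depends only on the rates. By (8),

$$
\frac1N\sum_{t=0}^{N-1}\mathbb P\big(x_t\notin(1-\sigma)\mathcal Z\big)\le\frac{(\kappa+2)\sigma^2}{c_1}.
$$

Fix $\sigma$ so small that this bound is at most $1/4$ and that

$$
\chi:=2(1-\sigma)(1-p_i)-1>0 .
$$

*Step 2: the additional loss is a divergence.* Take $\phi=\phi_\epsilon$ from Lemma 1, with $\Omega=\mathcal Z$. Given $(I^{(N)},G^{(N)})$, let $P$ be the true conditional law of $O^{(N)}$. Let $Q$ be the law that generates the words one slot at a time, with the given lengths, drawing the letters of slot $k$ independently from $p^\phi(y_{k-1})$. Under $Q$, the state is computed from the letter counts and may violate (1). By the definitions,

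$$
N\bar D^{\rm nc}_N=\sum_{k=1}^N\mathbb E\Lambda_k+\mathbb E\,D(P\|Q).
$$

Lemma 2 then gives

$$
T^2\bar D^{\rm nc}_N\ge\kappa-\epsilon+\frac{T^2}N\,\mathbb E\,D(P\|Q)-O\big(T^{-1/2}+T^2/N\big).\tag{12}
$$

We will bound the divergence term below by a positive constant that does not depend on $\epsilon$.

*Step 3: an event that is impossible under $P$.* Let $B=\lfloor\beta T^2\rfloor$, where $\beta>0$ is small and depends only on $\sigma$ and the rates. Call the block of slots $t+1,\dots,t+B$ *good* if

- $x_t\in(1-\sigma)\mathcal Z$;
- every coordinate of $\xi_{t+1}+\dots+\xi_k$ is at most $\beta^{1/4}T$ in absolute value, for all $k$ in the block;
- $W_{t+B,i}\le(1+\chi/3)\lambda_iT$.

By Kolmogorov's inequality, the second condition fails with probability at most $K\beta^{1/2}$. The third fails with probability $o(1)$. By Step 1, the probability that a block is good, averaged over $0\le t\le N-B$, is at least $1/2$. Choosing the best residue of $t$ modulo $B$, we obtain a family of disjoint blocks in which the expected number of good blocks is at least $N/(3B)$.

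Condition on $(I^{(N)},G^{(N)},O^{(t)})$. This determines whether the block is good, and we suppose that it is. Let $P_t$ and $Q_t$ be the conditional laws of the block's output under $P$ and $Q$.

The value $p\cdot y_{t+B}$ is determined by the conditioning, and $0\le y_{t+B,i}\le1+\chi/3$ under $P_t$. Hence $P_t$ confines $x_{t+B,i}$ to a fixed interval of length $1+\chi/3$.

Let $e_i$ be the $i$th unit vector. The points $\pm(1-\sigma)(e_i-p_i\mathbf 1)$ lie in $(1-\sigma)\overline{\mathcal Z}$, and their $i$th coordinates differ by $1+\chi$. So one of them, say $x^*$, has its $i$th coordinate at distance at least $\chi/3$ from that interval. Define

$$
\mathcal E=\Big\{x_k\in(1-\sigma/2)\mathcal Z\ \text{ for }t\le k\le t+B,\quad|x_{t+B,i}-x_i^*|<\chi/3\Big\}.
$$

Then $P_t(\mathcal E)=0$.

*Step 4: this event has probability bounded below under $Q$.* The block contains $n=\lambda B+O(T)$ letters. Let $R$ be the law under which they are independent with distribution

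$$
r_j=p_j+\frac{\lambda_jT(x_{t,j}-x_j^*)}{n}.
$$

These numbers sum to one because $x_t,x^*\in\mathcal X$, and $r=p+O(1/(\beta T))$.

By Kolmogorov's inequality, with $R$-probability at least $1-K\lambda\beta^{1/2}$, all partial color counts are within $\beta^{1/4}T$ of their means. On this event, if $n'$ letters of the block have been sent by the end of slot $k$, then

$$
\Big|x_k-x_t-\frac{n'}n(x^*-x_t)\Big|\le C\beta^{1/4},
$$

where $C$ depends only on the rates. Since $\mathcal Z$ is convex, $R(\mathcal E)\ge1/2$ when $\beta$ is small.

Modify $Q_t$ by using $p$ in place of $p^\phi$ whenever $x_{k-1}\notin(1-\sigma/2)\mathcal Z$. The modified law $Q_t'$ satisfies $Q_t'(\mathcal E)=Q_t(\mathcal E)$. By the uniform gradient bound in Lemma 1, each of its letter distributions is within $C/T$ of $p$, with $C$ independent of $\epsilon$. The chain rule gives

$$
D(R\|Q_t')\le Cn/T^2\le C_2,
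$$

where $C_2$ depends only on $\sigma$, $\beta$, and the rates. By data processing,

$$
D(R\|Q_t')\ge R(\mathcal E)\log\frac1{Q_t'(\mathcal E)}-\log2 .
$$

Thus $Q_t(\mathcal E)\ge\delta_0:=e^{-2C_2}/4$. Since $P_t(\mathcal E)=0$, it follows that

$$
D(P_t\|Q_t)\ge-\log\big(1-Q_t(\mathcal E)\big)\ge\delta_0 .
$$

Finally, the chain rule over the disjoint blocks gives $\mathbb E\,D(P\|Q)\ge\delta_0N/(3B)$. Insert this in (12) and use (2). Letting $N\to\infty$, then $T\to\infty$, and then $\epsilon\to0$, we obtain

$$
\liminf_{T\to\infty}\Delta(T)\ge\kappa+\min\{1,\ \delta_0/(3\beta)\}>\kappa .\qquad∎
$$

## IV. Conclusions

For a single output Mix with independent Bernoulli inputs of fixed rates in $(0,1)$, a deadline of $T$ slots costs an amount of anonymity of order $T^{-2}$. Against a causal eavesdropper, we identified the leading constant for every number of flows. Up to universal factors, the loss per packet is $\frac{1}{\lambda T^2}\sum_i\lambda_i^{-1}$ for large $T$, so the slowest flows are the most expensive to hide. A non-causal eavesdropper increases the leading-order loss by a factor less than four, and the increase is strict except for two flows of equal rate.

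These results are asymptotic and do not give the exact optimum for a fixed $T\ge2$. Outside the symmetric two-flow case, the existence and value of the limit of $\Delta(T)$ remain open.

## Appendix

*Proof of Lemma 1.* The operator $\mathcal L$ is elliptic on $\mathcal X$ and has constant coefficients. On a bounded smooth domain $V\subset\mathcal X$, consider

$$
F(u)=M+\delta u\ \text{ in }V,\qquad u=0\ \text{ on }\partial V,\tag{13}
$$

with constants $M,\delta\ge0$. We need two facts about this problem.

*Existence.* The sub- and supersolution theorem of Amann and Crandall [11] allows quadratic growth in the gradient. For (13), it states the following. Suppose that $u_-\le u_+$ belong to $C^2(\overline V)$, that $u_-\le0\le u_+$ on $\partial V$, and that

$$
F(u_-)\ge M+\delta u_-,\qquad F(u_+)\le M+\delta u_+\qquad\text{in }V.
$$

Then (13) has a solution $u$ with $u_-\le u\le u_+$. This solution is continuous on $\overline V$ and, by elliptic regularity, smooth in $V$.

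*Gradient bound.* Suppose that $u$ solves (13) and $M+\delta u\ge0$. For each nonnegative $\zeta\in C_c^\infty(V)$, we claim that

$$
\zeta|\nabla u|\le C,\tag{14}
$$

where $C$ depends only on $\zeta$ and the rates. We use Bernstein's method, as in [8].

Choose linear coordinates on $\mathcal X$ in which $\mathcal L$ is the Laplacian. The equation becomes $\mathcal Lu=\nabla u\cdot\Sigma\nabla u+M+\delta u$, with $\Sigma$ symmetric and positive definite. Put $w=|\nabla u|^2$. Then $\mathcal Lu\ge cw$, and so $|\nabla^2u|^2\ge c'w^2$. Therefore

$$
\mathcal Lw=2|\nabla^2u|^2+2\,\Sigma\nabla u\cdot\nabla w+2\delta w\ge cw^2-C\sqrt w\,|\nabla w| .
$$

At a positive maximum of $\zeta^2w$, we have $\zeta\nabla w=-2w\nabla\zeta$ and $\zeta^2\mathcal Lw\le Cw$. Hence $c\zeta^2w\le C+C\zeta\sqrt w$ at that point, which proves (14).

*Part 1.* Write $\Omega=\{x:\ell_j(x)>0\text{ for all }j\}$, with finitely many affine functions satisfying $\ell_j(0)=1$. Let $S=\sum_j1/\ell_j$. Since $\min_j\ell_j$ is comparable to $\rho$,

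$$
x\cdot\nabla S=\sum_j\frac{1-\ell_j}{\ell_j^2}\ge c\rho^{-2}-C,\qquad|\nabla^aS|\le C\rho^{-a-1}\quad(a=1,2,3).
$$

It follows that $S$ is a barrier. We will modify it in the interior.

Choose $r<1$ such that $F(S)\le0$ on $\Omega\setminus r\Omega$ and $\kappa(r\Omega)\le\kappa(\Omega)+\epsilon/2$. Choose a smooth domain $V$ with $r\overline\Omega\subset V$ and $\overline V\subset\Omega$, and put $M=\kappa(r\Omega)+\epsilon/2$. For $\delta>0$, solve (13) between $u_-=-M/\delta$ and $u_+=0$. The solution satisfies $0\le F(u)\le M$.

By (3), there is a point of $r\overline\Omega$ at which $F(u)\le\kappa(r\Omega)$. At that point, $u\le-\epsilon/(2\delta)$. By (14), $u\le-\epsilon/(2\delta)+C$ throughout $r\overline\Omega$, with $C$ independent of $\delta$. We may therefore fix $\delta$ so small that

$$
v:=u-S+\max_{\overline V}S+2
$$

is at most $-1$ on $r\overline\Omega$. On $\partial V$, we have $v\ge2$.

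Let $\alpha(t)$ equal $1$ for $t\le-1$, equal $0$ for $t\ge1$, and equal $(1+e^{\tan(\pi t/2)})^{-1}$ in between. This function is smooth and satisfies $\alpha'\le-\alpha(1-\alpha)$. Define

$$
\Phi=S-\int_v^\infty\alpha(t)\,dt\ \text{ in }V,\qquad\Phi=S\ \text{ in }\Omega\setminus V.
$$

The integral vanishes near $\partial V$, so $\Phi$ is smooth. It agrees with $S$ outside a compact subset of $\Omega$, so it is a barrier. In $V$, with $\alpha$ and $\alpha'$ evaluated at $v$,

$$
F(\Phi)=(1-\alpha)F(S)+\alpha F(u)+\sum_i\frac{(2-\lambda_i)\alpha'+\alpha(1-\alpha)}{2\lambda_i}(\partial_iv)^2 .
$$

The last sum is nonpositive. Moreover, $\alpha=1$ on $r\Omega$, and $F(S)\le0$ outside $r\Omega$. Hence $F(\Phi)\le M\le\kappa(\Omega)+\epsilon$ throughout $\Omega$.

*Part 2.* Put $M=\kappa(\Omega)-\epsilon$. If $M\le0$, take $\phi_\epsilon=0$. Otherwise, choose $r>1$ with $\kappa(r\Omega)>M$, and a smooth function $\phi$ with $F(\phi)\ge M$ on $r\overline\Omega$. Let $V$ be a smooth domain with $\overline\Omega\subset V\subset r\Omega$.

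Solve (13) with $\delta=0$ between $u_-=\phi-\max_{\overline V}\phi$ and $u_+=0$. Multiply the solution by a cutoff in $C_c^\infty(V)$ that equals one near $\overline\Omega$, and call the result $\phi_\epsilon$. Then $F(\phi_\epsilon)=M$ on $\overline\Omega$. Applying (14) with $\zeta$ supported in $\Omega$ gives gradient bounds on compact subsets of $\Omega$ that do not depend on $\epsilon$. ∎
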